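# On the cost of a fixed starting state in continuous-time policy evaluation: a sharp logarithmic law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the initial distribution of an episode affects the approximation factor of projected Bellman equations, for a uniformly elliptic diffusion in $\mathbb R^d$ observed with stepsize $\eta$. The horizon-free guarantee of Mou and Zhu requires a log-Lipschitz sampling density, which excludes a fixed starting state when $d\ge2$. For $d\ge3$, we show that the factor is at most $(1+o(1))\frac{d-2}{4\pi}\log\frac1\eta$ for every initial distribution. A fixed starting state attains this bound, whatever the coefficients, and no change of norm improves it. More generally, the best factor for episodes started in a compact set is, to leading order, $\frac1{2\pi}$ times the logarithm of its reciprocal capacity at scale $\sqrt\eta$. Hence a compact set carries a horizon-free initial distribution exactly when it is not polar. We also determine how far reweighting the observations can reduce the factor.

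## 1 Introduction

Reinforcement learning (RL) for physical systems is usually episodic. The system is reset, often to the same state each time, and is observed at a fixed frequency until the episode ends. A temporal difference (TD) method then fits the value function within a linear class. If the class is misspecified, the error of the TD solution exceeds the best error in the class, by a ratio called the approximation factor.

To fix ideas, consider a diffusion in $\mathbb R^d$, a bounded reward $r$ and a discount rate $\beta>0$:
$$dX_t=b(X_t)\,dt+\Lambda(X_t)^{1/2}dB_t,\qquad f^*(x)=\mathbb E_x\int_0^\infty e^{-\beta t}r(X_t)\,dt .$$
With stepsize $\eta$, the effective horizon has order $1/\eta$, and the classical contraction argument bounds the factor by $O(\eta^{-1/2})$. Mou and Zhu [MZ24] showed that ellipticity can make the factor independent of $\eta$. Their result for episodic data [MZ24, Section 4.5] assumes that the discounted occupancy density $\mu$ satisfies $\sup|\nabla\log\mu|<\infty$. They verify this for Brownian motion with a log-Lipschitz initial density.

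If every episode starts at $x_0$, then $\mu$ is a Green function. For $d\ge2$ it has a pole at $x_0$, and the assumption fails. One might expect this to be harmless, since the diffusion smooths its initial law instantly. We therefore ask:

> Does the approximation factor depend on where the episodes start, and if so, by exactly how much?

It does, and potential theory gives the amount.

- We prove a logarithmic upper bound for every initial distribution, without reversibility or any regularity of the features. A fixed starting state attains it. The factor is then asymptotic to $\frac{d-2}{4\pi}\log\frac1\eta$ for $d\ge3$ and to $\frac1{2\pi}\log\log\frac1\eta$ for $d=2$.
- For every compact starting set, we identify the best achievable factor through its capacity, with the sharp constant. For regular sets, divergence begins exactly at codimension two.
- Weighting the $k$-th transition by $k+1$ makes the factor bounded for every initial distribution. If a fixed starting state in $d\ge3$ must keep constant weight in the error, the optimal order is $\sqrt{\log(1/\eta)}$.

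Section 2 defines the approximation factor. Sections 3 and 4 state the results, Section 5 proves them, and Section 6 lists open questions.

**Notation.** We write $\mathcal A$, $P_t$ and $p_t$ for the generator, semigroup and transition density of the diffusion, and $\mathbb B(x,s)$ for a closed ball. The inner product and norm of $L^2(\mu)$ are $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$, and $\mu(\Phi)=\int\Phi\,d\mu$. We set $\delta F(x,y)=F(y)-F(x)$. Unless stated otherwise, constants $c,C>0$ depend only on $d$, $\beta$ and the bounds in Assumption (UE) below.

### 1.1 Related work

**Approximation factors.** The contraction bound is due to Tsitsiklis and Van Roy [TVR97], with instance-dependent refinements in [YB10, MPW23]. For a reversible chain sampled from its stationary law, Ollivier [Oll18] showed that TD minimizes the error in a Dirichlet-type norm; see also [LO21]. We use the episodic version of that norm. Proposition 2 measures what is lost when the start is not stationary.

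**Continuous-time RL.** Mou [Mou25] gives statistical guarantees under a log-Lipschitz stationary density, and treats control from killed episodes in [Mou26]. For a different discretization, Zhu [Zhu24] allows an unbounded log-density gradient when the features are bounded. We know of no earlier bound better than $\eta^{-1/2}$ that is uniform over features and initial distributions, and of no earlier lower bound caused by the initial distribution.

**Isoperimetry and emphasis.** Ohga, Ito and Kolchinsky [OIK23] used the planar isoperimetric inequality to bound the asymmetry of a finite stationary Markov jump process by its largest cycle affinity divided by $2\pi$. Our constant has the same origin, and Lemma 1(a) is an episodic counterpart of their inequality. Cycle affinities of a non-reversible diffusion are unbounded, so we use a two-point identity that tolerates perturbations. The weights $k+1$ are those of emphatic TD [SMW16], whose on-policy benefits were observed empirically in [GGS19].

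## 2 Problem setup

We make one assumption on the dynamics.

> **(UE)** The functions $b,\Lambda$ and their derivatives up to order four are bounded, and $\Lambda\succeq\lambda_{\min}I_d$ for some $\lambda_{\min}>0$.

Fix $\eta\in(0,1]$. Put $P=P_\eta$, $\gamma=e^{-\beta\eta}$ and $H=(1-\gamma)^{-1}\asymp1/\eta$. An episode starts from $X_0\sim\pi_0$ and is observed at the states $Y_k=X_{\sigma+k\eta}$, where $\sigma\in[0,\eta]$ is an independent offset. Let $\nu$ be the law of $Y_0$. The occupancy measure is
$$\mu=(1-\gamma)\sum_{k\ge0}\gamma^k\nu P^k .$$
It is the law of $Y_N$ for an independent $N$ with $\mathbb P(N\ge k)=\gamma^k$.

The choice $\sigma=0$ describes geometrically killed episodes. An offset with density proportional to $e^{-\beta s}$ gives the measure $\mu_0=\beta\int_0^\infty e^{-\beta t}\pi_0P_t\,dt$ of [MZ24]. Our bounds are uniform in the law of $\sigma$.

The Bellman operators of [MZ24] with total look-ahead $\eta$ have the form $\mathcal Tf=\bar r+\gamma Pf$. The exact operator uses $\bar r=\int_0^\eta e^{-\beta s}P_sr\,ds$. The operator of order $n\ge2$ replaces $s\mapsto P_sr$ by its Lagrange interpolant at $n$ equally spaced nodes. Sampling at all these nodes corresponds to a discrete offset $\sigma$.

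For a finite-dimensional $\mathbb K\subset L^2(\mu)$, the projected fixed point is the $\bar f\in\mathbb K$ with $\langle\bar f-\mathcal T\bar f,g\rangle_\mu=0$ for all $g\in\mathbb K$. To analyze it, define
$$\mathcal B(f,g)=H\langle f-\gamma Pf,g\rangle_\mu,\qquad Q(dx,dy)=\gamma H\,\mu(dx)P(x,dy).$$
The marginals of $Q$ are $(H-1)\mu$ and $H\mu-\nu$. In particular,
$$\int\delta\Phi\,dQ=\mu(\Phi)-\nu(\Phi).\tag{1}$$
For complex-valued $F\in L^2(\mu)$, let
$$\mathcal D(F)=\int|\delta F|^2dQ,\qquad \mathcal E(F)=\mathcal D(F)+\|F\|_\mu^2+\|F\|_\nu^2,\qquad \mathcal S(F)=\int\operatorname{Im}\big(\overline{F(x)}F(y)\big)\,dQ .$$
Expanding the square gives $\mathcal B(f,f)=\frac12\mathcal E(f)$ for real $f$. We call $\|f\|_{\mathcal B}=\mathcal B(f,f)^{1/2}$ the energy norm. It is a discrete Sobolev norm that includes the error at the start: for fixed $f\in C_c^\infty$, as $\eta\to0$,
$$2\|f\|_{\mathcal B}^2\to\beta^{-1}\|\Lambda^{1/2}\nabla f\|_{\mu_0}^2+\|f\|_{\mu_0}^2+\|f\|_{\pi_0}^2 .$$

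Let $\Pi_{\mathbb K}f\in\mathbb K$ solve $\mathcal B(f-\Pi_{\mathbb K}f,g)=0$ for all $g\in\mathbb K$. Thus $\Pi_{\mathbb K}f^*$ is the projected fixed point of the exact operator. The approximation factor and the sector constant are
$$\alpha_\eta(\pi_0)=\sup_{\mathbb K}\sup_{f\notin\mathbb K}\frac{\|f-\Pi_{\mathbb K}f\|_{\mathcal B}}{\inf_{g\in\mathbb K}\|f-g\|_{\mathcal B}},\qquad \kappa=\sup_{F\ne0}\frac{2\mathcal S(F)}{\mathcal E(F)} .\tag{2}$$
The following elementary form of Céa's lemma [Céa64] explains these definitions.

**Proposition 1.**

(a) *We have $\alpha_\eta(\pi_0)=\sqrt{1+\kappa^2}\le\sqrt H$.*

(b) *Replace $\|\cdot\|_{\mathcal B}$ in (2) by any norm on $C_c^\infty$, and restrict to $f\in C_c^\infty$ and one-dimensional $\mathbb K\subset C_c^\infty$. The resulting factor is at least $\alpha_\eta(\pi_0)-2$.*

(c) *If $r,\mathcal Ar,\dots,\mathcal A^{n-1}r\in C_b^2$, the projected fixed point of order $n$ satisfies*
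$$\|\bar f-f^*\|_{\mathcal B}\le\alpha_\eta(\pi_0)\inf_{g\in\mathbb K}\|g-f^*\|_{\mathcal B}+C\|\mathcal A^nr\|_\infty\,\eta^n .$$

The proof is in Section 5.1. Every $f\in C_c^\infty$ is the value function of the reward $(\beta-\mathcal A)f$. Lower bounds on $\alpha_\eta$ therefore concern actual policy evaluation problems with one feature, and they hold in every norm.

## 3 Approximation factors and the capacity of the starting set

We use the Newtonian kernel truncated at the diffusive scale $\sqrt\eta$,
$$\mathsf G_\eta(z)=1+\int_{\sqrt\eta}^1\mathbf 1\{|z|\le s\}\,s^{1-d}\,ds .$$
The potential of a probability measure $\lambda$ and the capacity of a nonempty compact set $S$ are
$$V_\eta^\lambda(x)=(\mathsf G_\eta*\lambda)(x)=1+\int_{\sqrt\eta}^1\frac{\lambda(\mathbb B(x,s))}{s^{d-1}}\,ds,\qquad \frac1{\operatorname{cap}_\eta(S)}=\min_{\lambda(S)=1}\int V_\eta^\lambda\,d\lambda .$$
The set $S$ is *polar* if $\operatorname{cap}_0(S)=0$. Classically, these are the compact sets that Brownian motion almost surely avoids at positive times.

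**Theorem 1.** *Suppose that (UE) holds.*

(a) *For every $\pi_0$, with $T=\log\mathsf G_\eta(0)$,*
$$\alpha_\eta(\pi_0)\le\frac{T}{2\pi}+C\,(1+T^{2/3}).$$
*If $\pi_0$ has compact support, the same holds with $T=\log\|V_\eta^{\pi_0}\|_\infty$, and $C$ then also depends on the diameter of the support.*

(b) *Let $S$ be compact and $T=\log(1/\operatorname{cap}_\eta(S))$. If $\pi_0(S)=1$, then*
$$\alpha_\eta(\pi_0)\ge\frac{T}{2\pi}-C\log(2+T).$$
*For arbitrary $\pi_0$, we have $\alpha_\eta(\pi_0)\ge c\,\pi_0(S)\sqrt T$.*

Sections 5.2 and 5.3 contain the proof.

The two bounds match in several natural settings. Call a compactly supported $\pi_0$ *$d_0$-regular* if $\pi_0(\mathbb B(x,s))\asymp s^{d_0}$ for all $x$ in its support and all $s\le1$. Examples are point masses, uniform laws on compact submanifolds, and the Cantor measure.

**Corollary 1.** *Under (UE), the following hold as $\eta\to0$.*

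(a) *If $\pi_0$ is $d_0$-regular, then*
$$\alpha_\eta(\pi_0)=\begin{cases}(1+o(1))\,\dfrac{d-d_0-2}{4\pi}\,\log\dfrac1\eta,&d-d_0>2,\\[2mm](1+o(1))\,\dfrac1{2\pi}\,\log\log\dfrac1\eta,&d-d_0=2,\\[2mm]O(1),&d-d_0<2.\end{cases}$$

(b) *The worst case $\sup_{\pi_0}\alpha_\eta(\pi_0)$ satisfies the same formula with $d_0=0$.*

(c) *For every compact $S$, with $T=\log(1/\operatorname{cap}_\eta(S))$,*
$$\inf_{\pi_0(S)=1}\alpha_\eta(\pi_0)=\frac T{2\pi}+O(1+T^{2/3}).$$
*If $S$ is not polar, it carries a single $\pi_0$ with $\sup_\eta\alpha_\eta(\pi_0)<\infty$. If $S$ is polar, then $\alpha_\eta(\pi_0)\to\infty$ whenever $\pi_0(S)>0$.*

This is proved in Section 5.4.

The leading constants do not involve $b$, $\Lambda$ or $\beta$. In particular, the divergence occurs for standard Brownian motion, so the density condition in [MZ24] cannot simply be dropped. On the other hand, Theorem 1(a) gives a bounded factor for every bounded, compactly supported initial density, and even for a uniform start on a sphere.

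The divergence arises because a process that rarely returns to its starting set carries a clock. The logarithm of a potential of $S$ behaves like a time-changed Brownian motion with drift. It runs down a range of length $T$ with fluctuations of order $\sqrt T$. The sine and cosine of the rescaled clock therefore rotate almost deterministically, and TD mistakes one for a large multiple of the other.

The argument for the upper bound also gives an explicit inequality for general reversible chains.

**Proposition 2.** *Let $P$ be any Markov kernel that is reversible with respect to a probability measure $\xi$. Let $\gamma\in(0,1)$ and $\nu$ be arbitrary, and suppose that $h=d\mu/d\xi$ is bounded above and away from zero. The factor defined by (2) satisfies*
$$\alpha^2\le1+\Big(\frac{4+\log(\sup h/\inf h)}{2\pi}\Big)^2 .$$

The proof is in Section 5.2.

## 4 Reducing the factor by reweighting

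Fix $a\in(0,1]$, and give the $k$-th transition of each episode the weight $w_k=(k+1)^a$ in the TD equations. This needs no knowledge of the dynamics. With $Z=\mathbb E\,w_N$ and $w_{-1}=0$, define
$$\mu_a=\frac{1-\gamma}Z\sum_{k\ge0}w_k\gamma^k\nu P^k,\qquad \nu_a=\frac1Z\sum_{k\ge0}(w_k-w_{k-1})\gamma^k\nu P^k .$$
The weighted equations project in $L^2(\mu_a)$, and $\mu_a$ is the occupancy measure of the probability measure $\nu_a$. Section 2 therefore applies to the pair $(\mu_a,\nu_a)$. Write $\alpha_{\eta,a}(\pi_0)$ for its approximation factor.

**Theorem 2.** *Under (UE), $\alpha_{\eta,a}(\pi_0)\le C/\sqrt a$ for every $\pi_0$ and all $\eta,a\in(0,1]$.*

The proof is in Section 5.5.

For $a=1$ we have $\nu_1=\mu$, so this horizon-free bound controls the error in the original $L^2(\mu)$ norm. However, a fixed starting state now has weight only $1/H$ in the energy norm.

To keep that weight constant, take $a=1/(1+\log H)$. Jensen's inequality gives $Z\le H^a\le e$, so $\nu_a\ge\nu/e$ and $\mu_a\ge\mu/e$. The weighted energy norm then dominates $e^{-1/2}\|\cdot\|_{\mathcal B}$, and the factor is $O(\sqrt{\log H})$. The last assertion of Theorem 1(b), with $S=\{x_0\}$, gives a matching lower bound. This proves the following.

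**Corollary 2.** *Let $d\ge3$ and $\sigma=0$. Under (UE), as $\eta\to0$,*
$$\inf\big\{\alpha_\eta(\pi_0):\ \pi_0(\{x_0\})\ge1/e\big\}\asymp\sqrt{\log(1/\eta)} .$$
*This order is attained by reweighting episodes that all start at $x_0$.*

## 5 Proofs

We first record three tools.

**Heat kernel bounds.** Under (UE), there are constants $c_0,C_0$ such that for $0<t\le1$,
$$p_t(x,y)\ge c_0t^{-d/2}e^{-C_0|x-y|^2/t},\qquad p_t(x,y)+\sqrt t\,|\nabla_yp_t(x,y)|\le C_0t^{-d/2}e^{-c_0|x-y|^2/t};\tag{3}$$
see [Aro68] and [Fri64, Chapter 1]. The Chapman–Kolmogorov equation, and chaining through unit balls along a segment, then give
$$p_t\le C\quad(t\ge1),\qquad p_t(x,y)\ge e^{-Ct}\quad(t\ge1+|x-y|).\tag{4}$$

**Approximate symmetry.** For every $x$,
$$\int p_\eta(x,y)\,\Big(1\wedge\Big|\log\frac{p_\eta(y,x)}{p_\eta(x,y)}\Big|\Big)^2dy\le C\eta .\tag{5}$$
To see this, note that the Lebesgue adjoint of $\mathcal A$ has the same diffusion matrix, with bounded drift and bounded potential. The Girsanov and Feynman–Kac formulas give
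$$\frac{p_\eta(y,x)}{p_\eta(x,y)}=\mathbb E_x[W\mid X_\eta=y],\qquad W=\exp\Big(\int_0^\eta\vartheta_t\cdot dB_t+\int_0^\eta\vartheta'_t\,dt\Big),$$
with bounded integrands $\vartheta,\vartheta'$. Since $\mathbb EW^2\le e^{C\eta}$ and $\mathbb EW\ge e^{-C\eta}$, we have $\mathbb E(W-1)^2\le C\eta$. Now apply Jensen's inequality and $1\wedge|\log z|\le2|z-1|$.

**Equilibrium measures.** A minimizer $\lambda$ in the definition of $\operatorname{cap}_\eta(S)$ exists because $\mathsf G_\eta$ is continuous. It satisfies
$$V_\eta^\lambda\ge1/\operatorname{cap}_\eta(S)\ \text{ on }S,\qquad V_\eta^\lambda\le C/\operatorname{cap}_\eta(S)\ \text{ on }\mathbb R^d.\tag{6}$$
The argument is classical [Lan72]. Varying $\lambda$ towards a point mass at $x\in S$ gives the first bound. Integrating that bound against $\lambda$ shows that equality holds on $\operatorname{supp}\lambda$. For any $x$, a nearest point $x'\in\operatorname{supp}\lambda$ satisfies $|x'-y|\le2|x-y|$ for all $y\in\operatorname{supp}\lambda$. The second bound then follows from $\mathsf G_\eta(z/2)\le C\mathsf G_\eta(z)$.

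### 5.1 Proof of Proposition 1

Let $(\cdot,\cdot)$ be the inner product of the energy norm. Write $\mathcal B(f,g)=((I+\mathsf N)f,g)$, where $\mathsf N$ is skew-adjoint. For $F=f+ig$,
$$\mathcal S(F)=\mathcal B(f,g)-\mathcal B(g,f)=2(\mathsf Nf,g),\qquad\mathcal E(F)=2\|f\|_{\mathcal B}^2+2\|g\|_{\mathcal B}^2 .$$
Hence $\|\mathsf N\|=\kappa$ and $\|I+\mathsf N\|=\sqrt{1+\kappa^2}$. Also, $\operatorname{Im}(\overline{F(x)}F(y))=\operatorname{Im}(\overline{F(x)}\,\delta F)$. Cauchy–Schwarz gives $2\mathcal S\le2\sqrt{(H-1)\mathcal D}\,\|F\|_\mu$, so $\kappa^2\le H-1$.

For $z=f-\Pi_{\mathbb K}f$ and any $g\in\mathbb K$,
$$\|z\|_{\mathcal B}^2=\mathcal B(z,f-g)\le\sqrt{1+\kappa^2}\,\|z\|_{\mathcal B}\|f-g\|_{\mathcal B}.$$
Conversely, for fixed $\eta$ the energy norm is equivalent to $\|\cdot\|_\mu$. We can therefore choose energy-orthonormal $f,g\in C_c^\infty$ with $\kappa'=(\mathsf Nf,g)$ arbitrarily close to $\kappa$. Then $\Pi_{\mathbb Rg}f=\kappa'g$ and $\Pi_{\mathbb Rf}g=-\kappa'f$. The first identity gives the ratio $\sqrt{1+\kappa'^2}$, which proves (a).

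For any other norm, suppose that $\|g\|\ge\|f\|$. Then $\|f-\kappa'g\|\ge(\kappa'-1)\|f\|$, while the best approximation error is at most $\|f\|$. If $\|g\|<\|f\|$, use the second identity. This proves (b).

For (c), Lagrange interpolation changes $\bar r$ by at most $\eta^{n+1}\|\mathcal A^nr\|_\infty$. So $z=\bar f-\Pi_{\mathbb K}f^*\in\mathbb K$ satisfies $\mathcal B(z,z)\le H\eta^{n+1}\|\mathcal A^nr\|_\infty\|z\|_\mu$. The claim follows from $\|z\|_\mu\le\sqrt2\|z\|_{\mathcal B}$ and $H\eta\le C$. ∎

By part (a) and $1/\operatorname{cap}_\eta(S)\le\mathsf G_\eta(0)$, Theorems 1 and 2 are immediate when $\eta$ is bounded below. In their proofs we assume that $\eta$ is smaller than a suitable constant.

### 5.2 Proof of Theorem 1(a) and Proposition 2

We use two lemmas. The first holds for any Markov kernel $P$ and any $\nu$.

**Lemma 1.** *Suppose that $Q$ has a positive density $q$ with respect to a symmetric measure, and that*
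$$\log\frac{q(x,y)}{q(y,x)}=\ell(x)-\ell(y)+\varepsilon(x,y),\qquad|\ell|\le T/2 .$$

(a) *If $\varepsilon=0$, then $2\mathcal S\le\frac{T+4}{2\pi}\mathcal E$.*

(b) *If $T\ge1$ and $H\int(1\wedge\varepsilon(x,y)^2)\,P(x,dy)\le D$ for all $x$, then, with a universal constant $C$,*
$$2\mathcal S\le\frac T{2\pi}\mathcal D+C(1+D)\,T^{2/3}\,\mathcal E .$$

**Lemma 2.** *Let $h$ be the density of $\mu P$. There is a constant $M$ such that $m(y)=\int e^{-M|y-z|}\mu(dz)$ satisfies*
$$c\le\frac hm\le C\,\mathcal V,\qquad\mathcal V=\min\Big\{\mathsf G_\eta(0),\ e^{M\operatorname{diam}\operatorname{supp}\pi_0}\|V_\eta^{\pi_0}\|_\infty\Big\}.$$

They are proved in Sections 5.2.1 and 5.2.2.

Proposition 2 follows from Lemma 1(a), with the symmetric measure $\xi(dx)P(x,dy)$ and $\ell=\log h$ minus a constant. Indeed, the proof of $\alpha^2\le1+\kappa^2$ above applies to any chain.

For Theorem 1(a), the measure $\nu$ may be singular, so we treat the first transition separately. Let primes denote the objects built from $\nu P$, whose occupancy measure is $\mu P$. The density of $Q'$ is proportional to $h(x)p_\eta(x,y)$. Apply Lemma 1(b) to $Q'$, with $\ell=\log(h/m)$ minus a constant and
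$$\varepsilon(x,y)=\log\frac{m(x)}{m(y)}+\log\frac{p_\eta(x,y)}{p_\eta(y,x)} .$$
By Lemma 2 we may take the range to be $T'=\log\mathcal V+C$. Since $\log m$ is $M$-Lipschitz, (3) and (5) give $D\le C$.

Now $Q=\gamma\,\nu\otimes P+\gamma Q'$. The first term contributes at most $\|F\|_\nu^2+\mathcal D(F)\le\mathcal E(F)$ to $2\mathcal S(F)$. Moreover $\gamma\mathcal D'\le\mathcal D$. Using $\gamma\mu P\le\mu$ and $|F(y)|^2\le2|F(x)|^2+2|\delta F|^2$, we also get $\gamma\mathcal E'\le2\mathcal E$. Therefore
$$2\mathcal S\le\mathcal E+2\gamma\mathcal S'\le\Big(\frac{T'}{2\pi}+C\,T'^{2/3}\Big)\mathcal E .$$
Since $\alpha_\eta\le1+\kappa$, both assertions follow. ∎

#### 5.2.1 Proof of Lemma 1

For $z,z'\in\mathbb C$ and $-\frac\pi2<\theta'<\theta<\frac\pi2$, expanding the square verifies the identity
$$\cot(\theta-\theta')|z-z'|^2-2\operatorname{Im}(\bar zz')+|z|^2\tan\theta-|z'|^2\tan\theta'=\frac{|z\cos\theta'-e^{-i(\theta-\theta')}z'\cos\theta|^2}{\sin(\theta-\theta')\cos\theta\cos\theta'} .$$
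The right side is nonnegative, and $\cot s\le1/s$ on $(0,\pi)$. Hence
$$2\operatorname{Im}(\bar zz')+|z'|^2\tan\theta'-|z|^2\tan\theta\le\frac{|z-z'|^2}{\theta-\theta'} .\tag{7}$$

Let $\tau=1$ in case (a) and $\tau=\sqrt T$ in case (b). Put $K=(T+4\tau)/(2\pi)$ and $\theta(x)=\ell(x)/(2K)$. Then $|\theta|\le\frac\pi2-\frac\tau K$, so $|\tan\theta|\le K/\tau$. With $\Delta=\ell(x)-\ell(y)$, define the antisymmetric functions
$$\Xi=2\operatorname{Im}\big(\overline{F(x)}F(y)\big)+\delta\big(|F|^2\tan\theta\big),\qquad\omega=\frac{q(x,y)-q(y,x)}{q(x,y)+q(y,x)}=\tanh\frac{\Delta+\varepsilon}2 .$$
Symmetrizing in $(x,y)$ shows that $\int\Xi\,dQ=\int\omega\,\Xi\,dQ$. By (1),
$$2\mathcal S(F)\le\int\omega\,\Xi\,dQ+\frac K\tau\big(\|F\|_\mu^2+\|F\|_\nu^2\big).\tag{8}$$

Suppose that $|\varepsilon|\le s|\Delta|$ for some $s\in[0,1]$. If $\Delta>0$, then $0\le\omega\le(1+s)\Delta/2$, and (7) gives $\Xi\le2K|\delta F|^2/\Delta$. Thus
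$$\omega\,\Xi\le(1+s)K|\delta F|^2 .\tag{9}$$
This also holds for $\Delta<0$ by symmetry, and for $\Delta=0$ because then $\omega=0$. Taking $s=0$ and substituting into (8) proves (a).

In case (b), we have $\frac T{2\pi}\le K\le T$ and $|\tan\theta|\le\sqrt T$. We use (9) with $s=T^{-1/3}$ wherever it applies. On the remaining pairs, $|\Delta|<T^{1/3}|\varepsilon|$. Write $\bar\varepsilon=1\wedge|\varepsilon|$. The mean value theorem gives $|\delta\tan\theta|\le\min\{2\pi|\Delta|,2\sqrt T\}$, so on these pairs
$$|\omega|\le1\wedge(T^{1/3}\bar\varepsilon),\qquad|\omega|\,|\delta\tan\theta|\le2\pi T^{2/3}\bar\varepsilon^2 .$$
Substituting $F(y)=F(x)+\delta F$ in $\Xi$ gives
$$|\Xi|\le4\sqrt T\,|F(x)||\delta F|+\sqrt T\,|\delta F|^2+|\delta\tan\theta|\,|F(x)|^2 .$$
By Young's inequality, $4T^{5/6}\bar\varepsilon|F(x)||\delta F|\le K|\delta F|^2+8\pi T^{2/3}\bar\varepsilon^2|F(x)|^2$. Consequently, on the remaining pairs,
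$$\omega\,\Xi\le(K+\sqrt T)|\delta F|^2+10\pi T^{2/3}\bar\varepsilon^2|F(x)|^2 .$$
Here and in (9), the coefficient of $|\delta F|^2$ is at most $\frac T{2\pi}+CT^{2/3}$. Since $\int\bar\varepsilon^2|F(x)|^2dQ\le D\|F\|_\mu^2$, inequality (8) proves (b). ∎

#### 5.2.2 Proof of Lemma 2

For each $j\ge0$ we have $\mu\ge\gamma^j\mu P^j$, and so $h(y)\ge\gamma^j\int p_{(j+1)\eta}(z,y)\,\mu(dz)$. Given an integer $k\ge1$, choose $j$ with $(j+1)\eta\in[k+1,k+2]$. By (4),
$$h(y)\ge e^{-C_1k}\mu(\mathbb B(y,k))$$
for a constant $C_1$. With $M=C_1+1$, this gives
$$m(y)\le\sum_{k\ge1}e^{-M(k-1)}\mu(\mathbb B(y,k))\le Ch(y).$$

For the upper bound, let $J=\lfloor1/(2\eta)\rfloor$. Splitting the series for $\mu$ after $J$ terms gives
$$h(y)\le\beta\eta\sum_{k=1}^J\mathbb E\,p_{\sigma+k\eta}(X_0,y)+\int p_{(J+1)\eta}(z,y)\,\mu(dz).$$
The last term is at most $Cm(y)$ by (3). We compare the $k$-th summand with the Gaussian bound at times $t\in[(k+1)\eta,(k+2)\eta]$, and obtain
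$$\eta\sum_{k=1}^Jp_{\sigma+k\eta}(x,y)\le C\int_\eta^1t^{-d/2}e^{-c_0|x-y|^2/t}dt\le C\,\mathsf G_\eta(x-y)\,e^{-M|x-y|}.$$
For $|x-y|\le1$, the last step follows by splitting the integral at $|x-y|^2\vee\eta$. For $|x-y|>1$, it follows from Gaussian decay. Hence
$$h(y)\le Cm(y)+C\,\mathcal V\int e^{-M|x-y|}\pi_0(dx).$$
Finally, the coefficients are bounded, so $\mathbb E[|Y_N-X_0|\mid X_0]\le C$. The triangle inequality and Jensen's inequality give $m(y)=\mathbb Ee^{-M|Y_N-y|}\ge c\,\mathbb Ee^{-M|X_0-y|}$. Since $\mathcal V\ge1$, the lemma follows. ∎

### 5.3 Proof of Theorem 1(b)

Both claims are immediate for bounded $T$, so we assume that $T$ exceeds a large constant. The next lemma, proved in Section 5.3.1, constructs the clock.

**Lemma 3.** *There is a function $v:\mathbb R^d\to[0,1]$ such that, for every $\pi_0$,*
$$\mathcal D(v)\le\frac2T+\frac{C\log T}{T^2},\qquad\mu(v>0)\le\frac C{T^2},\qquad\nu(v=1)\ge\pi_0(S)-\frac C{T^2}.$$

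Suppose first that $\pi_0(S)=1$. Take $F=1-e^{-2\pi iv}$, which vanishes where $v\in\{0,1\}$. Then
$$\mathcal E(F)\le4\pi^2\mathcal D(v)+\frac C{T^2}\le\frac{8\pi^2}T\Big(1+\frac{C\log T}T\Big).$$
With $\Phi=\sin(2\pi v)-2\pi v$, a direct computation gives
$$\operatorname{Im}\big(\overline{F(x)}F(y)\big)=\delta\Phi+2\pi\,\delta v-\sin(2\pi\,\delta v).$$
By (1) and $|s-\sin s|\le s^2$,
$$\mathcal S(F)\ge\mu(\Phi)-\nu(\Phi)-4\pi^2\mathcal D(v)\ge2\pi-C/T .$$
Therefore $\alpha_\eta\ge2\mathcal S(F)/\mathcal E(F)\ge\frac T{2\pi}-C\log T$.

For general $\pi_0$, take $F=e^{-i\sqrt Tv}$. Then $\mathcal E(F)\le T\mathcal D(v)+2\le C$, while (1) gives
$$\mathcal S(F)=-\int\sin(\sqrt T\,\delta v)\,dQ\ge\sqrt T\big(\nu(v)-\mu(v)\big)-T\mathcal D(v)\ge\pi_0(S)\sqrt T-C .$$
Together with $\alpha_\eta\ge1$, this proves the second claim. ∎

#### 5.3.1 Proof of Lemma 3

Put $\rho=T\sqrt\eta$. Since $e^T\le\mathsf G_\eta(0)\le2\eta^{-d/2}$ and $T$ is large, we have $\rho\le1/4$, and in particular $\eta\le T^{-2}$. Let $S_\rho$ be the closed $\rho$-neighborhood of $S$. Mollify the equilibrium measure $\lambda$ at scale $\rho$ to obtain a smooth probability density $\varphi$ supported in $S_\rho$, and set
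$$U=\int_0^\infty e^{-\beta t}P_t\varphi\,dt,\qquad u=\log U,\qquad\Gamma=\nabla u^\top\Lambda\nabla u .$$
The function $U$ is positive and $C^2$, with $\mathcal AU=\beta U-\varphi$. Hence
$$\mathcal Au=\beta-\varphi/U-\Gamma/2 .\tag{10}$$

**Bounds on $U$.** We claim that
$$U\ge T^{-d}e^T\ \text{ on }S_{2\rho},\qquad\Gamma\le C\rho^{-2}\ \text{ off }S_{2\rho},\qquad P_tU\le CT^d\ \text{ for }t\ge T^{-2}.\tag{11}$$

For the first bound, take $x\in S_{2\rho}$ and a nearest point $x'\in S$. Put $I=\int_\rho^1\lambda(\mathbb B(x',s))s^{1-d}ds$. For $t\in[\rho^2,1]$, the density $\varphi$ gives $\mathbb B(x,4\sqrt t)$ mass at least $\lambda(\mathbb B(x',\sqrt t))$. Thus (3) yields $U(x)\ge cI$. On the other hand,
$$\int_{\rho/T}^\rho\lambda(\mathbb B(x',s))s^{1-d}ds\le T^{d-1}\rho^{2-d}\lambda(\mathbb B(x',\rho))\le(2T)^{d-1}I .$$
By (6), $e^T\le V_\eta^\lambda(x')\le1+CT^{d-1}I$. The first bound follows for large $T$.

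If $x\notin S_{2\rho}$, then $U$ is a positive solution of $\mathcal AU=\beta U$ on $\mathbb B(x,\rho)$. Harnack's inequality and the interior gradient estimate [GT01, Theorems 8.20 and 6.2] give $|\nabla U(x)|\le CU(x)/\rho$. This is the second bound. The third follows from $\int\varphi=1$ and $p_t\le C(1\wedge t)^{-d/2}$.

**The clock and its endpoints.** Let $u_0=(d+2)\log T$, $u_1=T-d\log T$ and $L=u_1-u_0$. Choose a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,u_0]$ and $1$ on $[u_1,\infty)$, with $\psi'\le1/(L-2)$ and $|\psi''|\le C/L$. Define $v=\psi(u)$.

By (11), $v=1$ on $S_{2\rho}$. Also $\mathbb P(|X_\sigma-X_0|>2\rho)\le C\eta/\rho^2=CT^{-2}$, which proves the bound on $\nu(v=1)$. Markov's inequality and the last part of (11) give
$$\mu(v>0)\le\mathbb P\big(U(Y_N)>T^{d+2}\big)\le\mathbb P(N\eta<T^{-2})+CT^{-2}\le CT^{-2}.$$

**Energy of the clock.** Choose a continuous $\zeta$ with $\mathbf 1_{[u_0,u_1]}\le\zeta\le\mathbf 1_{[u_0-1,u_1+1]}$. Define $\chi$ by
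$$\chi(-\infty)=0,\qquad\chi'(s)=\int_s^\infty e^{s-s'}\zeta(s')\,ds' .$$
Then $0\le\chi'\le1$, $\chi''=\chi'-\zeta$ and $0\le\chi\le L+2$. By (10),
$$\mathcal A[\chi(u)]=\chi'(u)(\beta-\varphi/U)-\tfrac12\zeta(u)\Gamma\le\beta-\tfrac12\zeta(u)\Gamma .$$
Apply Itô's formula to $e^{-\beta t}\chi(u(X_t))$, with localization and monotone convergence. For any initial law, we obtain
$$\mathbb E\int_0^\infty e^{-\beta t}\big(\zeta(u)\Gamma\big)(X_t)\,dt\le2(L+3).\tag{12}$$

The derivatives of $v$ vanish outside $\{u_0<u<u_1\}$, and this set is disjoint from $S_{2\rho}$. On it, $\varphi=0$ and $\eta(1+\Gamma)\le CT^{-2}$. Hence, everywhere,
$$\nabla v^\top\Lambda\nabla v\le\frac{\zeta(u)\Gamma}{(L-2)^2},\qquad\eta|\mathcal Av|^2\le\frac C{T^4}\,\zeta(u)(1+\Gamma).$$

Now start $X$ from $\nu$, so that $\mathcal D(v)=\sum_{k\ge0}\gamma^{k+1}\mathbb E|v(X_{(k+1)\eta})-v(X_{k\eta})|^2$. Split each increment into its martingale and drift parts, and note that $\gamma^{k+1}\le e^{-\beta t}$ on $[k\eta,(k+1)\eta]$. Minkowski's inequality, Itô's isometry, Cauchy–Schwarz and (12) give
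$$\mathcal D(v)^{1/2}\le\Big(\mathbb E\int_0^\infty e^{-\beta t}\nabla v^\top\Lambda\nabla v\,dt\Big)^{1/2}+\Big(\mathbb E\int_0^\infty e^{-\beta t}\eta|\mathcal Av|^2dt\Big)^{1/2}\le\frac{\sqrt{2(L+3)}}{L-2}+\frac C{T^{3/2}} .$$
Since $L=T-(2d+2)\log T$, the lemma follows. ∎

### 5.4 Proof of Corollary 1

In this proof, constants may also depend on $S$ and on the regularity constants of $\pi_0$.

Let $\pi_0$ be $d_0$-regular with support $S$, and put $I_\eta=1+\int_{\sqrt\eta}^1s^{d_0+1-d}ds$. Regularity gives $\|V_\eta^{\pi_0}\|_\infty\le CI_\eta$. It also allows $S$ to be partitioned into at most $Cs^{-d_0}$ sets of diameter at most $s$. By Cauchy–Schwarz, every probability measure $\lambda$ on $S$ then satisfies $\int\lambda(\mathbb B(x,s))\,\lambda(dx)\ge cs^{d_0}$. Thus $1/\operatorname{cap}_\eta(S)\ge cI_\eta$. Evaluating $\log I_\eta$ and applying Theorem 1 proves (a).

For $d_0=0$ we have $I_\eta=\mathsf G_\eta(0)$. Part (b) therefore follows from (a) and the first bound in Theorem 1(a).

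The formula in (c) follows from Theorem 1 and (6), with the equilibrium measure as $\pi_0$ for the upper bound. For the remaining assertions, let $\lambda_\eta$ be equilibrium measures, and let $\lambda$ be a weak subsequential limit as $\eta\to0$. The kernels increase as $\eta$ decreases, so (6) gives, for every $\eta'>0$,
$$\|V_{\eta'}^\lambda\|_\infty\le C\big/\lim_{\eta\to0}\operatorname{cap}_\eta(S).$$
If the limit is positive, then $V_0^\lambda$ is bounded. In that case $S$ is not polar, and $\sup_\eta\alpha_\eta(\lambda)<\infty$ by Theorem 1(a). If the limit is zero, then $S$ is polar because $\operatorname{cap}_0\le\operatorname{cap}_\eta$, and the last assertion of Theorem 1(b) gives the divergence. ∎

### 5.5 Proof of Theorem 2

Here $Q,\mathcal D,\mathcal E,\mathcal S$ refer to $(\mu_a,\nu_a)$. For $k\ge1$, let $n_k$ be the density of $\nu P^k$, and define
$$h=\frac1Z\sum_{k\ge1}w_k\gamma^kn_k,\qquad\tilde h=\frac1Z\sum_{k\ge1}\Big(\frac1k+\eta\Big)w_k\gamma^kn_k .$$
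Concavity gives $w_k-w_{k-1}\ge aw_k/(2k)$. Hence $\tilde h\,dx\le\frac2a\nu_a+C\mu_a$, and so $\int|F|^2\tilde h\,dx\le C\mathcal E(F)/a$. We use the following estimate, proved at the end of this subsection:
$$\int p_\eta(x,y)\,|h(y)-h(x)|^2dy\le C\,h(x)\tilde h(x).\tag{13}$$

Write $Q=\frac\gamma Z\,\nu\otimes P+Q_1$, where $Q_1$ has density $q(x,y)=\gamma h(x)p_\eta(x,y)$. Since $\nu/Z\le\nu_a$, the first part contributes at most $\mathcal E(F)$ to $2\mathcal S(F)$.

Define $\omega$ from $q$ as in Section 5.2.1. Then
$$|\omega|\le\frac{2|h(y)-h(x)|}{h(x)}+\Big(1\wedge\Big|\log\frac{p_\eta(y,x)}{p_\eta(x,y)}\Big|\Big) .$$
By (5), (13) and $\eta h\le\tilde h$, we have $\int\omega^2q(x,y)\,dy\le C\tilde h(x)$. Symmetrization and Cauchy–Schwarz now give
$$\int\operatorname{Im}\big(\overline{F(x)}F(y)\big)dQ_1=\int\omega\operatorname{Im}\big(\overline{F(x)}\,\delta F\big)dQ_1\le C\,\mathcal D(F)^{1/2}\Big(\int|F|^2\tilde h\,dx\Big)^{1/2}\le\frac C{\sqrt a}\,\mathcal E(F).$$
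Thus $\kappa\le C/\sqrt a$, and Proposition 1(a) proves the theorem.

**Proof of (13).** Fix an integer $R\ge8C_0/c_0$, and let $\eta\le t\le1/R$. For $y'$ on the segment $[x,y]$ and any $z$,
$$|z-y'|^2\ge\tfrac18|z-x|^2-\tfrac14|x-y|^2 .$$
The mean value theorem and both bounds in (3) therefore give
$$|p_t(z,y)-p_t(z,x)|\le C\,\frac{|x-y|}{\sqrt t}\,e^{c_0|x-y|^2/(4\eta)}\,p_{Rt}(z,x).$$
Let $\|\cdot\|_x$ denote the norm of $L^2(p_\eta(x,y)\,dy)$. Using (3) once more,
$$\|p_t(z,\cdot)-p_t(z,x)\|_x\le C\sqrt{\eta/t}\;p_{Rt}(z,x).$$

For $k\ge1$, put $j=k\wedge\lfloor1/(R\eta)\rfloor$ and $k'=k+(R-1)j$. Take $t=j\eta$ and integrate $z$ against $\nu P^{k-j}$. Minkowski's inequality yields
$$\|n_k-n_k(x)\|_x\le Cj^{-1/2}n_{k'}(x).$$
The map $k\mapsto k'$ is injective. It satisfies $w_k\le w_{k'}$, $\gamma^k\le e^\beta\gamma^{k'}$ and $1/j\le C(1/k'+\eta)$. Summing over $k$ and applying Cauchy–Schwarz gives
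$$\|h-h(x)\|_x\le\frac CZ\sum_{k\ge1}\Big(\frac1k+\eta\Big)^{1/2}w_k\gamma^kn_k(x)\le C\sqrt{h(x)\tilde h(x)} ,$$
which is (13). ∎

## 6 Discussion and future work

For elliptic diffusions, the initial distribution can cost a logarithm of the horizon, and never more. The unavoidable cost of a starting set is determined by its capacity. Three questions remain open.

- Corollary 1 is sharp for regular initial distributions, for the worst one, and for the best one on any compact set. We do not have a formula for each individual $\pi_0$. Corollary 2 suggests that such a formula must account for how mass is spread across scales.
- Our results are at the population level and are worst-case over features. The weights of Section 4 also change the variance, and the best exponent $a$ for a given number of episodes is unknown.
- We treated the high-order Bellman operators of [MZ24]. Their high-order generators combine several powers of $P$ with coefficients of both signs, and Lemma 1 does not apply to them.

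## References

[Aro68] D. G. Aronson. Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa*, 22, 1968.

[Céa64] J. Céa. Approximation variationnelle des problèmes aux limites. *Ann. Inst. Fourier*, 14, 1964.

[Fri64] A. Friedman. *Partial Differential Equations of Parabolic Type*. Prentice-Hall, 1964.

[GGS19] X. Gu, S. Ghiassian and R. S. Sutton. Should all temporal difference learning use emphasis? arXiv:1903.00194, 2019.

[GT01] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

[Lan72] N. S. Landkof. *Foundations of Modern Potential Theory*. Springer, 1972.

[LO21] R. Liu and A. Olshevsky. Temporal difference learning as gradient splitting. *ICML*, 2021.

[Mou25] W. Mou. Statistical guarantees for continuous-time policy evaluation: blessing of ellipticity and new tradeoffs. arXiv:2502.04297, 2025.

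[Mou26] W. Mou. Continuous-time reinforcement learning: ellipticity enables model-free value function approximation. arXiv:2602.06930, 2026.

[MPW23] W. Mou, A. Pananjady and M. J. Wainwright. Optimal oracle inequalities for projected fixed-point equations, with applications to policy evaluation. *Math. Oper. Res.*, 48, 2023.

[MZ24] W. Mou and Y. Zhu. On Bellman equations for continuous-time policy evaluation I: discretization and approximation. arXiv:2407.05966, 2024.

[OIK23] N. Ohga, S. Ito and A. Kolchinsky. Thermodynamic bound on the asymmetry of cross-correlations. *Phys. Rev. Lett.*, 131, 2023.

[Oll18] Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.

[SMW16] R. S. Sutton, A. R. Mahmood and M. White. An emphatic approach to the problem of off-policy temporal-difference learning. *J. Mach. Learn. Res.*, 17, 2016.

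[TVR97] J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*, 42, 1997.

[YB10] H. Yu and D. P. Bertsekas. Error bounds for approximations from projected linear equations. *Math. Oper. Res.*, 35, 2010.

[Zhu24] Y. Zhu. PhiBE: a PDE-based Bellman equation for continuous time policy evaluation. arXiv:2405.12535, 2024.
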